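\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Analyzing Perturbed-Reward Neural Bandits through Pull Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural bandit can explore by training on randomly perturbed rewards and then acting greedily. Jia et al.\ (2022) bounded the regret of this algorithm over $T$ rounds by $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of a neural tangent kernel matrix. We give a short proof of their theorem, with its stated constants, by treating the algorithm as an ordinary $K$-armed bandit. One identity in $\RR^K$ shows that the predicted reward of an arm pulled $n$ times has an error of order $1/\sqrt n$, and that this error is nonnegative with constant probability. Counting pulls then gives a bound that implies the original one. The only specialized results we import are two standard facts about a wide network near its initialization.
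\end{abstract}

\section{Introduction}

Neural contextual bandits use a deep network to estimate the reward of an arm from its context. NeuralUCB \citep{zhou} and NeuralTS \citep{zhang} explore by inverting a covariance matrix indexed by all the network weights. The NPR algorithm of \citet{jia} instead adds fresh Gaussian noise to the past rewards, retrains, and plays the arm with the largest prediction. Their main theorem bounds its regret by $\tilde O(\tilde d\sqrt T)$.

The proof of that theorem uses the full apparatus of linear bandits in the space of network weights. It realizes the rewards by a linear parameter, builds a time-uniform confidence ellipsoid, and compares the perturbation variance with the width of the ellipsoid. It then splits the arms into sufficiently sampled and undersampled ones and applies the elliptical potential lemma. The analysis of gradient descent is imported from \citet{zhou}.

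In this note we show that these steps can be avoided. NPR pulls each of its $K$ arms once at the start, so we can work with the vector of $K$ predictions. In these coordinates, reward noise and regularization bias together act as one more perturbation of the rewards, of norm at most twice the standard deviation of the injected noise. Concentration and optimism both become statements about a single standard normal variable. The confidence widths are inverse square roots of pull counts, so they can be summed directly. This loses nothing, because the log-determinant in the original bound exceeds $K$ whenever that bound is below $T$.

The proof has three short lemmas. All three are proved here, including the one on gradient descent.

\section{Related Work}

The source of the theorem is \citet{jia}. Their division of the arms into two groups follows \citet{agrawal} and \citet{kveton}. \citet{abeille} removed this division from the analysis of linear Thompson sampling, and \citet{janz} and \citet{lee} turned that argument into general regret theorems. The version of \citet{lee} is the most concise we know, and \citet{sun} continue this line for generalized linear and neural ensemble sampling. \citet{perneczky} analyze Thompson sampling through the Gaussian Poincar\'e inequality. Applying the general theorems to NPR would remove the division of the arms. It would leave the confidence ellipsoid, the variance comparison, the potential lemma and the training lemma.

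Several of our tools are known. Lemma~\ref{lem:step} is a self-bounding form of the optimism argument in the works above. Lemma~\ref{lem:noise} uses the method of mixtures \citep{pena,abbasi}, here only at a fixed time and with a diagonal matrix. Comparing gradient descent with its linearization, as in Lemma~\ref{lem:train}, follows \citet{zhou}. Summing over pull counts is textbook \citep{lattimore}. \citet{deb} showed that the effective-dimension bounds for NeuralUCB and NeuralTS can be $\Omega(T)$ under the positive definiteness assumed in those papers, and the last step of our proof is an observation of the same kind. Our contribution is the reduction of NPR to pull counts through Eq~\eqref{eq:identity}, and the proof that it recovers the whole theorem.

\section{The Perturbed-Reward Neural Bandit}
\label{sec:setting}

The setting is that of \citet{jia}. Arm $i\in[K]$ has context $x_i\in\RR^d$ and mean reward $h_i\in[0,1]$. Write $h=(h_1,\dots,h_K)^\top$, let $a^*$ be a best arm, and put $\Delta_i=h_{a^*}-h_i$. Pulling $a_t$ returns $r_t=h_{a_t}+\xi_t$. Conditionally on everything up to the choice of $a_t$, the noise satisfies $\E e^{c\xi_t}\le e^{c^2R^2}$ for all real $c$.\footnote{\citet{jia} write this for $c\ge0$, but their proof uses both signs. We keep their exponent, which assumes less than the customary $c^2R^2/2$.} The regret is
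\[
R_T=\E\sum\nolimits_{t=1}^T\Delta_{a_t}.
\]
The expectation is over rewards and perturbations, with the initial weights $\theta_0$ held fixed. Corollary~\ref{cor:path} bounds the sum without the expectation.

The model is the ReLU network $f(x;\theta)=\sqrt m\,W_L\phi(W_{L-1}\phi(\cdots\phi(W_1x)))$ of width $m$ and depth $L\ge2$, with gradient $g(x;\theta)=\nabla_\theta f(x;\theta)$. Appendix~\ref{app:background} recalls its initialization, the neural tangent kernel (NTK) matrix $H$ and the effective dimension $\tilde d$.

\paragraph{Algorithm (NPR).} In rounds $1,\dots,K$, pull each arm once. In each round $t>K$:
\begin{enumerate}
\item Draw fresh independent $\gamma^t_1,\dots,\gamma^t_{t-1}\sim\cN(0,\sigma_t^2)$.
\item Obtain $\theta_{t-1}$ by $J$ gradient steps of size $\eta$, started at $\theta_0$, on the loss
\[
\tfrac12\sum\nolimits_{s<t}\big(f(x_{a_s};\theta)-r_s-\gamma_s^t\big)^2+\tfrac{m\lambda}{2}\|\theta-\theta_0\|^2 .
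\]
\item Pull $a_t\in\arg\max_i f(x_i;\theta_{t-1})$.\footnote{The original pseudocode trains at the end of a round and leaves $\theta_K$ unspecified. An arbitrary pull in round $K+1$ costs at most $1$, which our constants absorb.}
\end{enumerate}

It remains to specify $\sigma_t$. In the rescaled weights $w=\sqrt m(\theta-\theta_0)$, let $F(w)\in\RR^K$ list the outputs $f(x_i;\theta)$. Let $\Phi(w)$ be its Jacobian, with rows $g(x_i;\theta)^\top/\sqrt m$. Let $N_t$ be the diagonal matrix whose entry $N_{t,i}$ counts the pulls of arm $i$ before round $t$. Put
\[
\Phi=\Phi(0),\qquad G=\Phi\Phi^\top,\qquad \mu=\lambda_{\min}(G),\qquad \kappa=\frac{\mu}{\lambda+\mu},\qquad A_t=\lambda I+\Phi^\top N_t\Phi .
\]
After the first $K$ pulls, the $K$-th largest eigenvalue of this covariance matrix is $\lambda+\mu$. So $\kappa$ is the quantity written $1-\lambda\lambda_K^{-1}(\mathbf A_K)$ by \citet{jia}, and their perturbation level is
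\begin{equation}\label{eq:sigma}
\sigma_t=\kappa^{-1/2}\Big(R\sqrt{\log\big(\det(A_t/\lambda)/\delta^2\big)}+\sqrt\lambda S\Big),\qquad\text{where } S\ge\sqrt{2h^\top H^{-1}h}.
\end{equation}
For a fixed $C_1\in(0,1/2]$, the other parameters are also chosen as in their theorem and its proof:
\begin{equation}\label{eq:params}
\lambda\ge\max\{1,S^{-2}\},\qquad \eta=\frac{C_1}{mTL+m\lambda},\qquad J\ge\frac{1+TL/\lambda}{C_1}\log\big(T\sqrt{TL/\lambda}\big).
\end{equation}

\section{Regret Analysis}
\label{sec:regret}

Norms are Euclidean or spectral. We assume $T>K\ge2$, since otherwise every run has regret at most $K$. We also assume $\mu>0$, since otherwise $\sigma_t$ and the regret bounds are infinite. Define
\begin{gather*}
D=\tilde d\log(1+TK/\lambda)=\log\det(I+TH/\lambda),\qquad
\alpha=R\sqrt{D+2-2\log\delta}+\sqrt\lambda S,\\
\beta=\sqrt{4\log T+2\log K},\qquad B=3\alpha\beta/\sqrt\kappa .
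\end{gather*}
Then $\alpha\ge1$ and $\beta\ge2$, so $B\ge6/\sqrt\kappa$.

Let $\varepsilon=1/(32LT^3)$. For $m\ge\poly(T,L,K,\log(1/\delta))$, the two facts in Appendix~\ref{app:background} show that, with probability at least $1-\delta/3$ over $\theta_0$,
\begin{equation}\label{eq:init}
H-\varepsilon I\preceq G\preceq 2H+\varepsilon I,\qquad\quad \|\Phi(w)-\Phi\|\le\varepsilon\ \text{ whenever }\|w\|\le T .
\end{equation}
Fix such a $\theta_0$. Since $I+TG/\lambda\preceq(1+T\varepsilon)(I+TH/\lambda)^2$ and $N_t\preceq TI$,
\begin{equation}\label{eq:det}
\log\det(A_t/\lambda)\le\log\det(I+TG/\lambda)\le 2D+1/T .
\end{equation}
Hence $\sigma_t\le\alpha\sqrt{2/\kappa}$, and so $(2+\beta)\sigma_t\le B$.

Our goal is $R_T\le K+200B\sqrt{KT}$. This is trivial unless $200B\sqrt{KT}\le T$, which implies
\begin{equation}\label{eq:regime}
K\le T/64,\qquad \lambda/\mu\le T/64,\qquad (1+B)\sqrt K\le\sqrt T .
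\end{equation}
The three lemmas below assume Eqs~\eqref{eq:init} and~\eqref{eq:regime} and concern a round $K<t\le T$. Their proofs are in Appendix~\ref{app:proofs}. We write $\PP_t$ and $\E_t$ for conditioning on the first $t-1$ rounds.

Let $y_t\in\RR^K$ list, arm by arm, the sums of the perturbed rewards used in round $t$. Kernel ridge regression on these data predicts
\[
\hat h_t=M_t^{-1}y_t,\qquad M_t=N_t+\lambda G^{-1}.
\]
The first lemma says that the trained network predicts almost the same values.

\begin{lemma}\label{lem:train}
If $\|\hat h_t\|\le\sqrt T$, then $|f(x_i;\theta_{t-1})-\hat h_{t,i}|\le 1/(2\sqrt T)$ for every arm $i$.
\end{lemma}

Let $e_t\in\RR^K$ list, arm by arm, the sums of the noise terms $\xi_s$ with $s<t$. Then $y_t=N_th+e_t+\sigma_tN_t^{1/2}z_t$, where $z_t\sim\cN(0,I_K)$ under $\PP_t$. Subtracting $M_th$ and multiplying by $M_t^{-1}$ gives the identity on which the proof rests:
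\begin{equation}\label{eq:identity}
\hat h_t-h=V_t\,(u_t+\sigma_tz_t),\qquad V_t=M_t^{-1}N_t^{1/2},\qquad u_t=N_t^{-1/2}(e_t-\lambda G^{-1}h).
\end{equation}
The statistical error $u_t$ and the injected noise $\sigma_tz_t$ pass through the same matrix, so it is enough to compare their sizes.

\begin{lemma}\label{lem:noise}
The event $E_t=\{\|u_t\|\le2\sigma_t\}$, which is determined by the first $t-1$ rounds, fails with probability at most $\delta^2/\sqrt{\kappa t}$.
\end{lemma}

Since $N_t\preceq M_t$, we have $V_tV_t^\top=M_t^{-1}N_tM_t^{-1}\preceq M_t^{-1}\preceq N_t^{-1}$. Thus row $i$ of $V_t$ has norm at most $1/\sqrt{N_{t,i}}$. Let $s_i$ be $\sigma_t$ times the norm of this row. On $E_t$, Eq~\eqref{eq:identity} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:scalar}
\hat h_{t,i}-h_i=s_i(c_i+\zeta_i),\qquad 0\le s_i\le\frac{\sigma_t}{\sqrt{N_{t,i}}},\qquad |c_i|\le2,\qquad \zeta_i\sim\cN(0,1)\text{ under }\PP_t .
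\end{equation}
A prediction is therefore accurate to $B/\sqrt{N_{t,i}}$ when $|\zeta_i|\le\beta$, and optimistic when $\zeta_i\ge2$. These two properties bound the regret of one round.

\begin{lemma}\label{lem:step}
Let $b_{t,i}=\min\{1,B/\sqrt{N_{t,i}}\}$. On $E_t$, we have $\E_t\Delta_{a_t}\le 88\,\E_tb_{t,a_t}+88/\sqrt T$.
\end{lemma}

We can now prove the main result. Its second bound is the theorem of \citet{jia}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:context} hold and let $\delta\in(0,1)$. Run NPR with the parameters in Eqs~\eqref{eq:sigma} and~\eqref{eq:params} and with $m\ge\poly(T,L,K,\log(1/\delta))$. With probability at least $1-\delta$ over $\theta_0$, we have $R_T\le K+200B\sqrt{KT}$ and
\begin{equation}\label{eq:main}
R_T\le\Gamma\Big(R\sqrt{\tilde d\log(1+TK/\lambda)+2-2\log\delta}+\sqrt\lambda S\Big)\sqrt{2\tilde dT\log(1+TK/\lambda)+2}+7+K,
\end{equation}
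where $\Gamma=44e\sqrt\pi\,\big(1+\sqrt{(4\log T+2\log K)/\kappa}\big)$.
\end{theorem}

\begin{proof}
Fix $\theta_0$ satisfying Eq~\eqref{eq:init}. For the first bound we may assume Eq~\eqref{eq:regime}. If arm $i$ is pulled $n_i$ times after round $K$, then on every run
\begin{equation}\label{eq:count}
\sum_{t>K}b_{t,a_t}\le\sum_{i=1}^K\sum_{n=1}^{n_i}\frac B{\sqrt n}\le2B\sum_{i=1}^K\sqrt{n_i}\le2B\sqrt{KT}.
\end{equation}
Charge regret $1$ to each of the first $K$ rounds and to each round in which $E_t$ fails. Lemmas~\ref{lem:noise} and~\ref{lem:step}, together with $B\ge6/\sqrt\kappa$, give
\[
R_T\le K+2\sqrt{T/\kappa}+176B\sqrt{KT}+88\sqrt T\le K+200B\sqrt{KT}.
\]

For the second bound we do not assume Eq~\eqref{eq:regime}. Each of the $K$ eigenvalues of $G/\lambda$ is at least $\kappa$. By Eq~\eqref{eq:det} and concavity of the logarithm,
\[
2D+2/T\ge K\log(1+\kappa T)\ge13K\min\{1,\kappa T/10^6\}.
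\]
Since $44e\sqrt\pi>210$, we have $\Gamma\alpha\ge70B$. The leading term of Eq~\eqref{eq:main} therefore satisfies
\begin{equation}\label{eq:compare}
\Gamma\alpha\sqrt{2DT+2}\ge250B\sqrt{KT}\,\min\{1,\sqrt{\kappa T}/1000\}\ge\min\{250B\sqrt{KT},\,T\},
\end{equation}
where the last step uses $B\sqrt\kappa\ge6$. Now Eq~\eqref{eq:main} follows from the first bound and $R_T\le T$.
\end{proof}

The same lemmas also control the regret of a single run. This extension is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:path}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta$ over all the randomness,
\[
\sum\nolimits_{t=1}^T\Delta_{a_t}\le K+200B\sqrt{KT}+63\sqrt{T\log(3/\delta)} .
\]
On the same event, the sum is at most the right side of Eq~\eqref{eq:main} if $\delta\ge3T^{-20K}$ or if $R^2\ge1/(20K\log T)$.
\end{corollary}

\section{Conclusion}

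The regret theorem for NPR follows from a $K$-armed argument. The predictions are close to shifted Gaussians whose scale is controlled by pull counts, and counting pulls gives a bound at least as strong as the original. The proof also shows a limit of the original guarantee: by Eq~\eqref{eq:compare}, it never falls below the order $\sqrt{KT}$ of an unstructured bandit. Showing that NPR gains from generalizing across arms would require a different theorem.

\appendix

\section{Background on the Neural Tangent Kernel}
\label{app:background}

\begin{definition}[\citealp{jacot,cao,jia}]
Set $\tilde H^{(1)}_{ij}=\Sigma^{(1)}_{ij}=\langle x_i,x_j\rangle$. Let $(u,v)$ be a centered Gaussian pair with variances $\Sigma^{(l)}_{ii},\Sigma^{(l)}_{jj}$ and covariance $\Sigma^{(l)}_{ij}$, and set
\[
\Sigma^{(l+1)}_{ij}=2\E[\phi(u)\phi(v)],\qquad
\tilde H^{(l+1)}_{ij}=2\tilde H^{(l)}_{ij}\,\E[\phi'(u)\phi'(v)]+\Sigma^{(l+1)}_{ij}.
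\]
The NTK matrix is $H=(\tilde H^{(L)}+\Sigma^{(L)})/2$, and $\tilde d=\log\det(I+TH/\lambda)/\log(1+TK/\lambda)$.
\end{definition}

\begin{assumption}[\citealp{jia}]\label{ass:context}
The matrix $H$ is positive definite. Each $x_i$ is a unit vector whose first and second halves coincide.
\end{assumption}

At initialization, each $W_l$ with $l<L$ is block diagonal, with two copies of one matrix of independent $\cN(0,4/m)$ entries. The last layer is $W_L=(v^\top,-v^\top)$, where $v$ has independent $\cN(0,2/m)$ entries. Under Assumption~\ref{ass:context} the two halves of the network cancel, so $F(0)=0$. The recursion gives $H_{ii}=(L+1)/2$.

We use two published results. Neither involves rewards, training or bandits. Throughout, $\poly$ denotes a sufficiently large fixed polynomial.

\begin{fact}[\citealp{arora}, Theorem~3.1; \citealp{zhou}, Lemma~B.1]\label{fact:gram}
Let $\varepsilon,\delta\in(0,1)$ and $m\ge\poly(1/\varepsilon,L,K,\log(1/\delta))$. With probability at least $1-\delta$, we have $H-\varepsilon I\preceq G\preceq2H+\varepsilon I$.
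\end{fact}

\citet{zhou} state the stronger conclusion $\|G-H\|_F\le\varepsilon$. We allow a factor $2$ because the theorem of \citet{arora}, applied directly to this initialization with all weights trainable, gives the limit $\tilde H^{(L)}$. By the Schur product theorem, $0\preceq\Sigma^{(L)}\preceq\tilde H^{(L)}$. Hence $H\preceq\tilde H^{(L)}\preceq2H$, and Fact~\ref{fact:gram} holds under either normalization.

\begin{fact}[\citealp{allenzhu}, Theorem~5, as restated in \citealp{zhou}, Appendix~B]\label{fact:grad}
There is an absolute constant $C$ with the following property. Let $r\ge1$, $\delta\in(0,1)$ and $m\ge\poly(r,L,K,\log(1/\delta))$. With probability at least $1-\delta$, for all $i\in[K]$ and all $\theta$ with $\|\theta-\theta_0\|\le r/\sqrt m$,
\[
\|g(x_i;\theta)-g(x_i;\theta_0)\|\le C\,(r/\sqrt m)^{1/3}L^3\sqrt{\log m}\;\|g(x_i;\theta_0)\| .
\]
\end{fact}

To obtain Eq~\eqref{eq:init}, apply both facts with failure probability $\delta/6$, and take $r=T$. The first gives $G_{ii}\le L+1+\varepsilon\le2L$. The second then bounds $\|\Phi(w)-\Phi\|$ by $CT^{1/3}m^{-1/6}L^3\sqrt{2KL\log m}$, which is at most $\varepsilon$ at polynomial width.

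\section{Proofs of the Lemmas and Corollary in Section~\ref{sec:regret}}
\label{app:proofs}

In the proofs of the lemmas the round is fixed, and we drop the subscript $t$.

\subsection{Proof of Lemma~\ref{lem:train}}

\begin{proof}
We show that gradient descent contracts towards $\hat w=\Phi^\top G^{-1}\hat h$, up to a small error. The definitions and Eq~\eqref{eq:regime} give
\[
\Phi\hat w=\hat h,\qquad A\hat w=\Phi^\top y,\qquad \|\hat w\|\le\sqrt{T/\mu}\le\frac{T}{8\sqrt\lambda},\qquad \|y\|=\|M\hat h\|\le2T^{3/2}.
\]
In the variable $w$, gradient descent starts at $w_0=0$ and has step size $\tau=m\eta$. The gradient of the loss is
\[
\Phi(w)^\top\big(NF(w)-y\big)+\lambda w=A(w-\hat w)+\rho(w),
\]
where
\[
\rho(w)=\Phi(w)^\top N\big(F(w)-\Phi w\big)+\big(\Phi(w)-\Phi\big)^\top(N\Phi w-y).
\]

Suppose $\|w\|\le T$. The rows of $\Phi$ have norm $\sqrt{G_{ii}}\le\sqrt{2L}$, so $\|\Phi\|$ and $\|\Phi(w)\|$ are at most $\sqrt{2KL}+\varepsilon\le\sqrt{TL}$. Along a segment the network is continuous and piecewise polynomial, and the chain rule holds at all but finitely many points. Hence $F(w)=\int_0^1\Phi(cw)w\,dc$, and Eq~\eqref{eq:init} gives $\|F(w)-\Phi w\|\le\varepsilon T$. With $\|N\|\le T$, we get
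\[
\|\rho(w)\|\le4\varepsilon T^2\sqrt{TL}=\frac1{8\sqrt{TL}} .
\]

Next, $\lambda I\preceq A\preceq(\lambda+2TL)I\preceq\tau^{-1}I$, so $\|I-\tau A\|\le1-\tau\lambda$. The update is $w_{j+1}-\hat w=(I-\tau A)(w_j-\hat w)-\tau\rho(w_j)$. Since $\lambda\ge1$, induction gives
\[
\|w_j-\hat w\|\le(1-\tau\lambda)^j\|\hat w\|+\frac1{8\sqrt{TL}} .
\]
The induction is valid because this inequality implies $\|w_j\|\le T/4+1\le T$, so the bound on $\rho$ applies at the next step.

By Eq~\eqref{eq:params}, $(1-\tau\lambda)^J\le\sqrt\lambda/(T\sqrt{TL})$, and so $\|w_J-\hat w\|\le1/(4\sqrt{TL})$. Therefore
\[
|F_i(w_J)-\hat h_i|\le\varepsilon T+\sqrt{2L}\,\|w_J-\hat w\|\le\frac1{2\sqrt T}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
We bound the two terms of $u$ separately. By Eq~\eqref{eq:regime}, $\mu\ge\varepsilon$, so Eq~\eqref{eq:init} gives $H\preceq2G$ and $h^\top G^{-1}h\le S^2$. Since $N\succeq I$,
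\[
\|\lambda N^{-1/2}G^{-1}h\|\le\lambda S/\sqrt\mu\le\sqrt\lambda S/\sqrt\kappa .
\]

If $R=0$, then $e=0$ almost surely and we are done. Otherwise, conditioning round by round shows that for each fixed $c\in\RR^K$,
\[
\E\exp\Big(\sum\nolimits_i\big(c_ie_i-R^2c_i^2N_i\big)\Big)\le1 .
\]
Let $\omega=\mu/\lambda$ and $P=\prod_i(1+\omega N_i)$. Averaging over independent $c_i\sim\cN(0,\omega/(2R^2))$ gives
\[
\E Z\le1,\qquad\text{where } Z=P^{-1/2}\exp\Big(\frac1{4R^2}\sum_i\frac{\omega e_i^2}{1+\omega N_i}\Big).
\]
We have $\omega/(1+\omega N_i)\ge\kappa/N_i$ because $N_i\ge1$. We also have $P\ge1+\omega(t-1)\ge\kappa t$. So if $\kappa\|N^{-1/2}e\|^2>4R^2\log(P/\delta^2)$, then $Z>\sqrt P/\delta^2\ge\sqrt{\kappa t}/\delta^2$. By Markov's inequality, this has probability at most $\delta^2/\sqrt{\kappa t}$.

Finally, $P\le\det(I+N^{1/2}GN^{1/2}/\lambda)=\det(A/\lambda)$. Outside the exceptional event we therefore have
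\[
\|u\|\le\kappa^{-1/2}\Big(2R\sqrt{\log\big(\det(A/\lambda)/\delta^2\big)}+\sqrt\lambda S\Big)\le2\sigma.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $\mathcal O$ be the event $\hat h_{a^*}\ge h_{a^*}$. Let $\mathcal C$ be the event that $|\hat h_i-h_i|\le B/\sqrt{N_i}$ for all $i$. By Eq~\eqref{eq:scalar} and $(2+\beta)\sigma\le B$,
\[
\PP_t(\mathcal O)\ge\PP\big(\cN(0,1)\ge2\big)>\frac1{44},\qquad
\PP_t(\mathcal C^c)\le2Ke^{-\beta^2/2}=\frac2{T^2}\le\frac1{\sqrt T}.
\]
On $\mathcal C$ we have $\|\hat h\|\le(1+B)\sqrt K\le\sqrt T$. By Lemma~\ref{lem:train}, the chosen arm $a$ then satisfies $\hat h_a\ge\max_i\hat h_i-1/\sqrt T$, and so
\[
\Delta_a\le\big(h_{a^*}-\max\nolimits_i\hat h_i\big)+B/\sqrt{N_a}+1/\sqrt T .
\]
The term in parentheses is at most $\Delta_j+B/\sqrt{N_j}$ for every arm $j$, and it is at most $0$ on $\mathcal O$. Since $\Delta_a\le1$, the widths may be capped at $1$. Thus, for each fixed $j$,
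\[
\Delta_a\le b_a+(\Delta_j+b_j)\ind\{\mathcal O^c\}+1/\sqrt T+\ind\{\mathcal C^c\}.
\]
Taking expectations gives $\E_t\Delta_a\le\E_tb_a+\frac{43}{44}(\Delta_j+b_j)+2/\sqrt T$. Now average over $j$ with the weights $\PP_t(a=j)$:
\[
\E_t\Delta_a\le\E_tb_a+\tfrac{43}{44}\big(\E_t\Delta_a+\E_tb_a\big)+2/\sqrt T .
\]
Solving for $\E_t\Delta_a$ proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:path}}

\begin{proof}
Eq~\eqref{eq:init} fails with probability at most $\delta/3$. Suppose it holds. For the first claim we may again assume Eq~\eqref{eq:regime}. By Lemma~\ref{lem:noise} and Markov's inequality, $E_t$ fails in at most $6\sqrt{T/\kappa}$ rounds, except with probability $\delta/3$.

The variables $X_t=(\Delta_{a_t}-88b_{t,a_t})\ind\{E_t\}$ lie in $[-88,1]$, and $\E_tX_t\le88/\sqrt T$ by Lemma~\ref{lem:step}. By the Azuma--Hoeffding inequality, except with probability $\delta/3$,
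\[
\sum\nolimits_{t>K}X_t\le88\sqrt T+89\sqrt{T\log(3/\delta)/2}.
\]
Adding these bounds and using Eq~\eqref{eq:count} proves the first claim.

Either condition in the second claim implies $\log(3/\delta)\le20K\alpha^2\log T$. Since $B^2\ge36\alpha^2\log T$, this gives $63\sqrt{T\log(3/\delta)}\le50B\sqrt{KT}$. The second claim now follows from Eq~\eqref{eq:compare}.
\end{proof}

\end{document}
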